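# The Worst-Case Mass of the Geometric Programming Relaxation for Contingency Tables with Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

When some marginals of a contingency table are known, one may seek the maximum likelihood estimator (MLE) by relaxing the marginal equalities to upper bounds and solving a geometric program (GP). Wang, Lim, Kim and Hahn proved that this relaxation is exact for disjoint marginals and left general overlapping marginals open. For a table without empty cells, the relaxation is exact precisely when its solution has total mass one. In this paper we determine, for every scheme of known marginals, the infimum of this mass over all numbers of levels, all feasible positive marginals and all positive counts. It equals $1/\kappa$, where $\kappa$ is an integer defined by partitions of the scheme and computable in polynomial time. We have $\kappa=1$ for decomposable schemes and $\kappa\ge3$ for all others. When all $\ell$-way marginals of an $m$-way table are known, $2\le \ell<m$, we have $\kappa=\binom m\ell$. In particular, the conjecture of Wang et al. on three-way tables is false, already for $2\times2\times2$ tables.

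*Keywords*: decomposable scheme; geometric programming; known marginals; multinomial distribution; pivotal cell; signed measure; worst-case analysis.

## 1 Introduction

Let $V=\{1,\dots,m\}$ index a set of categorical variables, and let $I_v$ be the finite set of levels of variable $v$. A *table* is a nonnegative function $p$ on the set of cells $I=\prod_v I_v$. We write $|p|$ for its total mass and $p_A$ for its marginal on $A\subseteq V$. A *scheme* $\mathcal H$ is a family of $k$ nonempty subsets of $V$, called *generators*, which cover $V$ and none of which contains another. A *face* is a subset of a generator, possibly empty.

Suppose that the marginals $q_A$, $A\in\mathcal H$, of some probability table $q$ are known and positive, and that multinomial counts $n(x)$ are observed. The MLE maximizes $\prod_x p(x)^{n(x)}$ subject to $p_A=q_A$. Its *GP relaxation* is

$$
\begin{array}{ll}
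\text{minimize} & \prod_{x\in I} p(x)^{-n(x)}\\
\text{subject to} & p_A\le q_A\quad\text{for all }A\in\mathcal H .
\end{array}\tag{1.1}
$$

If all counts are positive, (1.1) has a unique solution $\bar p$, and $\bar p$ is the MLE if and only if $|\bar p|=1$.

Wang et al. (2015) proposed this relaxation. They proved it exact on nonempty cells when the generators are disjoint, and for the scheme $\{12,13\}$. They conjectured the same for $\{12,13,23\}$ and listed general overlapping generators as an open case.

The closest other work concerns the existence of a joint table. Vorob'ev (1962) showed that marginals which agree on their overlaps always have a joint table if and only if the scheme is decomposable. Beeri et al. (1983) and Atserias and Kolaitis (2021) proved the corresponding results for relations and for integer tables. Applied to the unused marginals $q_A-\bar p_A$, Vorob'ev's theorem immediately extends exactness to decomposable schemes. These results do not say how much mass can be lost on other schemes. The only general bound that we know is $|\bar p|\ge1/k$, which follows from the usual argument for maximal matchings. Worst-case gaps for a different relaxation, from integer tables to real tables, were studied by Hoşten and Sturmfels (2007) and Sullivant (2005).

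In this paper we find the exact worst case of $|\bar p|$ for every scheme, with the numbers of levels unrestricted. It is always the reciprocal of an integer $\kappa(\mathcal H)$, which depends on how the cyclic parts of the scheme are attached to each other. For example, suppose that all two-way marginals are known within each of two triples of variables. The worst case is $1/3$ if the triples are disjoint and $1/4$ if they share one variable. It is $1/5$ if they are disjoint and one further two-way marginal joins them.

The proof has two halves. The extremal tables come from a parity construction in two layers. It follows the idea of iterated finite covers of graphs, used in group theory and logic by Auinger and Steinberg (2005) and Otto (2012). For the matching bound we split the scheme along separators, in the spirit of Jeavons et al. (1994). We then combine a spanning-tree union bound of the type due to Hunter (1976) and Worsley (1982) with threshold rounding (Lovász 1983). Both halves are proved in full.

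Section 2 gives the worst-case mass, first for three-way tables and then in general. Section 3 shows how to compute it. Sections 4 and 5 give applications, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Worst-case mass under known marginal probabilities

Let $q$ be any probability table, and let $p$ be a table with $p_A\le q_A$ for all $A\in\mathcal H$. A generator $A$ is *tight* at a cell $x$ if $p_A(x_A)=q_A(x_A)$. Following Wang et al., we call a cell *pivotal* if its entry can be increased, that is, if no generator is tight at it. We call $p$ *stalled* if it has no pivotal cell. The next lemma is a standard optimality calculation.

**Lemma 1.** *Suppose that the known marginals are positive.*

(i) *If all counts are positive, the solution of (1.1) is stalled.*

(ii) *Let $p$ be a positive stalled table, and let $h(x)$ be the number of generators tight at $x$. If $n(x)=c\,h(x)p(x)$ for a constant $c>0$, then $p$ is the solution of (1.1).*

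*Proof.* Increasing a pivotal cell would improve the objective, which gives (i). For (ii), let $\tilde p$ be positive and feasible. Since $\log u\le u-1$,

$$
\sum_x n(x)\log\frac{\tilde p(x)}{p(x)}\le c\sum_x h(x)\{\tilde p(x)-p(x)\}
=c\sum_{(A,a):\,p_A(a)=q_A(a)}\{\tilde p_A(a)-q_A(a)\}\le0 .\qquad\square
$$

Let $Y_A$ be the set of cells at which $A$ is tight. If $p$ is stalled, these sets cover $I$, and so

$$
1\le\sum_A q(Y_A)=\sum_A p(Y_A)\le k|p|. \tag{2.1}
$$

### 2.1 Three-way contingency tables

**Theorem 1.** *Let $\mathcal H=\{12,13,23\}$, with positive known marginals and positive counts. Then $|\bar p|\ge1/3$. For every integer $a\ge1$, there is such a problem of size $2\times2\times2$ with $|\bar p|=(8+a)/(8+3a)$.*

*Proof.* The bound is (2.1). For the example, use levels $0$ and $1$, and measure probabilities in units of $1/(8+3a)$. Let $q$ equal $1+a$ at $100$, $010$ and $001$, and $1$ elsewhere. Let $p$ equal $1+a$ at $000$, and $1$ elsewhere.

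In each two-way marginal, the constraints at $00$ and $11$ are tight and the other two are strict. Hence $h=3$ at $000$ and $111$, and $h=1$ elsewhere. By Lemma 1(ii), $p$ solves (1.1) when $n(000)=3(1+a)$, $n(111)=3$ and all other counts are $1$. □

This disproves the conjecture of Wang et al. Table 1 shows the case $a=4$. The tables with the required marginals are $q(x)+u(-1)^{x_1+x_2+x_3}/20$. The likelihood equation is $u^2-5u+3=0$, so the MLE has $u=(5-\sqrt{13})/2$.

Table 1: A sample of size 24. Each known marginal equals $(0.3,0.3,0.3,0.1)$ at $(00,01,10,11)$.

| Cell | 000 | 100, 010, 001 | 110, 101, 011 | 111 | Total |
|---|---|---|---|---|---|
| Count | 15 | 1 each | 1 each | 3 | 24 |
| MLE | 0.085 | 0.215 each | 0.085 each | 0.015 | 1 |
| GP solution | 0.250 | 0.050 each | 0.050 each | 0.050 | 0.6 |

### 2.2 Extension to multi-way contingency tables

Let $S\subseteq V$. Two generators are *$S$-connected* if they are equal, or are joined by a chain of generators in which consecutive members share a variable outside $S$. The equivalence classes of this relation are the *$S$-components*.

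**Definition.** A partition $\mathcal P$ of $\mathcal H$ into classes is *admissible* if every face $S$ has an $S$-component $C$ with the following property: each class that contains a superset of $S$ contains a superset of $S$ belonging to $C$. The *index* $\kappa(\mathcal H)$ is the largest number of classes in an admissible partition.

The partition with one class is admissible, so $1\le\kappa(\mathcal H)\le k$.

**Theorem 2.** *Let $\mathcal H$ be any scheme, and put $\kappa=\kappa(\mathcal H)$.*

(i) *Every stalled table has mass at least $1/\kappa$. Equality holds for some finite level sets, some probability table $q$ and some stalled table.*

(ii) *The infimum of $|\bar p|$ over all finite level sets, all feasible positive marginals and all positive integer counts is $1/\kappa$.*

*Proof.* Appendix A constructs rational tables $q$ and $p$, with $p$ stalled and $|p|=1/\kappa$. Section 3 defines a number $\Phi(\mathcal H,0)$, and Appendices B and C show, respectively, that every stalled table satisfies

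$$
\frac1{|p|}\le1+\Phi(\mathcal H,0)\qquad\text{and that}\qquad 1+\Phi(\mathcal H,0)\le\kappa. \tag{2.2}
$$

This proves (i). By Lemma 1(i), it also shows that the infimum in (ii) is at least $1/\kappa$.

For the reverse inequality, take the tables of Appendix A, the uniform probability table $u$ and a rational $\eta\in(0,1)$. Replace $p$ by $(1-\eta)p+\eta u$ and $q$ by $(1-\eta)q+\eta u$. Both tables are now positive and rational, and the tight constraints are unchanged. By Lemma 1(ii), the new $p$ solves (1.1) for some positive integer counts. Its mass tends to $1/\kappa$ as $\eta\to0$. □

**Remarks:**

1. When some counts are zero, Wang et al. increase empty pivotal cells one at a time until a further constraint becomes tight. On any scheme this procedure ends at a stalled table, so Theorem 2(i) applies to its output.

2. The lower bound holds for the optimum of any objective that strictly improves when an entry of $p$ increases. Part (ii) shows that the multinomial likelihood already reaches the worst case in the limit.

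## 3 Computation of the index

Two generators $A,B$ form a *cut pair* if they are not $(A\cap B)$-connected. Generators that contain $U$ and share a variable outside $U$ are $U$-connected. Therefore

$$
\text{if }A,B\supseteq U\text{ are not }U\text{-connected, they form a cut pair with }A\cap B=U. \tag{3.1}
$$

In particular, if $\mathcal H$ has no cut pair, then every partition is admissible.

If $\mathcal H$ has a cut pair, fix one, $A',A''$, for which $S=A'\cap A''$ has the fewest variables. Let $\mathcal H''$ be the $S$-component of $A''$, and let $\mathcal H'=\mathcal H\setminus\mathcal H''$. These are schemes on sets of variables $V''$ and $V'$ with $V'\cap V''=S$. We call this the *split* of $\mathcal H$. Repeated splitting ends after at most $k-1$ splits, in *terminal* schemes that have no cut pair.

A *profile* is a nondecreasing function $\delta$ from sets of variables to $[0,1]$. For $t\in[0,1]$, define the profile $\delta^{S,t}$ by

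$$
\delta^{S,t}(U)=\begin{cases}\max\{\delta(U),t\}&\text{if }U\supseteq S,\\ \delta(U)&\text{otherwise.}\end{cases}
$$

If $\mathcal H$ has no cut pair, put

$$
\Phi(\mathcal H,\delta)=\min_T\sum_{AB\in T}\{1-\delta(A\cap B)\}, \tag{3.2}
$$

where $T$ ranges over the spanning trees of the complete graph on $\mathcal H$. Otherwise use the split, and put

$$
\Phi(\mathcal H,\delta)=\max\left\{\Phi(\mathcal H',\delta^{S,t'})+\Phi(\mathcal H'',\delta^{S,t''}) :\ t',t''\in[0,1],\ t'+t''\ge1+\delta(S)\right\}. \tag{3.3}
$$

Unwinding the recursion gives a continuous objective on a nonempty compact set, so the maxima are attained.

**Theorem 3.** *For every scheme, $\kappa(\mathcal H)=1+\Phi(\mathcal H,0)$. This number can be computed in time polynomial in $m$ and $k$.*

*Proof.* The identity follows by applying (2.2) to the table of Appendix A.

The splits can be found by graph search. The unwound problem has two variables $t',t''$ for each split. Each profile value in it is the maximum of zero and some of these variables. The constraints in (3.3) are thus equivalent to polynomially many linear inequalities.

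For each pair $A,B$ in a terminal scheme, introduce a variable $d_{AB}\in[0,1]$ that is at least every variable in the maximum defining the profile value at $A\cap B$. For each terminal scheme, introduce $\varphi\ge0$ with $\varphi\le\sum_{AB\in T}(1-d_{AB})$ for all its spanning trees $T$. Maximizing the sum of the variables $\varphi$ is a linear program with value $\Phi(\mathcal H,0)$.

A violated tree constraint can be found by computing a minimum spanning tree. Linear optimization over a rational polytope with constraints of polynomial bit size and a polynomial-time separation algorithm takes polynomial time (Grötschel et al. 1981). □

The following lemma builds admissible partitions from the two sides of a split.

**Lemma 2.** *Let $\mathcal P'$ and $\mathcal P''$ be admissible partitions of $\mathcal H'$ and $\mathcal H''$. Suppose that in at least one of them, all generators containing $S$ lie in one class. Then uniting the class of $A'$ with the class of $A''$, and keeping all other classes, gives an admissible partition of $\mathcal H$.*

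*Proof.* Let $U$ be a face. If $U\not\subseteq S$, all generators containing $U$ lie on one side, and admissibility on that side gives the condition for $U$. If $U\subsetneq S$, all generators containing $U$ are $U$-connected, by (3.1) and the minimality of $S$.

Finally, let $U=S$, and suppose that the hypothesis holds for $\mathcal P''$; the other case is symmetric. Every new class containing a superset of $S$ then includes a class of $\mathcal P'$ containing a superset of $S$. Admissibility of $\mathcal P'$ gives the condition. □

A scheme is *decomposable* if it has a junction tree. This is a tree on the generators in which those containing any given variable form a subtree.

**Theorem 4.** *If $\mathcal H$ is decomposable, then $\kappa(\mathcal H)=1$. Otherwise $\kappa(\mathcal H)\ge3$. Moreover, $\kappa(\mathcal H)=k$ if and only if $\mathcal H$ has no cut pair.*

*Proof.* Let $\mathcal H$ be decomposable, let $p$ be feasible with $|p|<1$, and put $r=q-p$. The marginals $r_A$ are nonnegative, nonzero and consistent. Root a junction tree, and choose levels at the root where its marginal of $r$ is positive. Consistency lets us extend this choice from each generator to its children while keeping the marginals positive. The result is a pivotal cell. Thus every stalled table has mass one, and $\kappa=1$ by Theorem 2.

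Junction trees of $\mathcal H'$ and $\mathcal H''$, joined by the edge $A'A''$, form a junction tree of $\mathcal H$. A nondecomposable scheme therefore has a terminal scheme with more than one generator. That terminal scheme has at least three generators, because a scheme with exactly two is a cut pair. Partition it into singletons, and reverse the splits using Lemma 2, taking one class on the other side each time. This preserves the number of classes, so $\kappa\ge3$.

The last assertion follows from (3.1), applied to the partition into singletons. □

## 4 Application to common schemes of marginals

Table 2 gives the index for several families. A *triangle* consists of the three two-way marginals of three variables.

Table 2: The worst-case mass of the GP solution is $1/\kappa$.

| Known marginals | $k$ | $\kappa$ |
|---|---|---|
| All $\ell$-way marginals of $m$ variables, $2\le\ell<m$ | $\binom m\ell$ | $\binom m\ell$ |
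| Two-way marginals along a cycle of length $m\ge3$ | $m$ | $m$ |
| $j$ disjoint triangles | $3j$ | $3$ |
| $j$ triangles sharing one variable and otherwise disjoint | $3j$ | $j+2$ |
| $\{12,13,23,34,45,46,56\}$ | $7$ | $5$ |

In the first row, any two distinct generators $A,B$ are joined by a generator containing a variable of $A\setminus B$ and a variable of $B\setminus A$. In the second row, all generators are $S$-connected whenever $|S|\le1$. Neither scheme has a cut pair, so Theorem 4 applies. For example, with all two-way marginals of ten variables known, the mass of the GP solution can be arbitrarily close to $1/45$.

In the third row, the condition for $S=\emptyset$ requires all classes to meet one triangle. Hence $\kappa\le3$, and equality follows from Theorem 4.

In the fourth row, write the triangles as $\{va_i,vb_i,a_ib_i\}$. The condition for $S=\{v\}$ allows at most two classes with a generator containing $v$, and there are only $j$ other generators. The bound $j+2$ is attained by the classes $\{va_1,\dots,va_j\}$ and $\{vb_1,\dots,vb_j\}$ together with the singletons $\{a_ib_i\}$.

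In the last row, the conditions for $\{3\}$ and $\{4\}$ force the class of $34$ to meet both triangles, so $\kappa\le5$. The class $\{13,34,45\}$ and four singletons attain this bound.

## 5 Application to signed tables

Consistent marginals always arise from a signed table, even when they arise from no probability table (Abramsky and Brandenburger 2011). Those authors call the marginals *strongly contextual* if no cell has positive probability in all of them. The negative mass needed in a signed table has been used to measure contextuality (de Barros et al. 2014). Theorem 2 gives the least negative mass that permits strong contextuality.

**Theorem 5.** *Let $\mathcal H$ be nondecomposable. Among signed tables of total mass one, on arbitrary finite level sets, whose marginals on $\mathcal H$ are nonnegative and strongly contextual, the minimum negative mass is $1/(\kappa(\mathcal H)-1)$.*

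*Proof.* Write such a table as $s=s^+-s^-$, and put $\nu=|s^-|$. The table $s^-/(1+\nu)$ is stalled for $q=s^+/(1+\nu)$. Hence $\nu/(1+\nu)\ge1/\kappa$, that is, $\nu\ge1/(\kappa-1)$.

Conversely, take the extremal tables of Theorem 2(i). Then $s=(q-p)/(1-1/\kappa)$ has the required properties, and its negative mass is at most $1/(\kappa-1)$. □

## 6 Discussion

The results show how far the exactness theorems of Wang et al. extend. Among guarantees that depend only on the scheme, exactness holds for decomposable schemes and for no others. Every other scheme admits data on which the GP solution loses a mass arbitrarily close to $1-1/\kappa\ge2/3$. The lost mass is a lower bound on the $L_1$ distance from the GP solution to the MLE. Since the examples have no empty cells, the loss cannot be repaired by filling empty cells.

These are worst-case statements, and they do not describe how often the relaxation fails under sampling. The bound $|\bar p|\ge1/\kappa$ holds for all table sizes, but we prove sharpness only when enough levels are available. Two levels suffice in Theorem 1, and $k$ levels per variable suffice when there is no cut pair. For general schemes, our construction may use a number of levels doubly exponential in $k$. We have not determined the worst case for general prescribed table sizes.

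## Appendix A: Proof of sharpness in Theorem 2

**Proposition A.** *Let $\mathcal P$ be an admissible partition with $N$ classes. There are finite level sets, a rational probability table $q$ and a rational stalled table $p$ with $|p|=1/N$. If all classes are singletons, at most $k$ levels per variable are needed.*

*Proof.* **Step 1: the states.** All vectors in this step are over $\mathbb F_2$, and $e$ with a subscript denotes a unit vector. For $c\in\mathbb F_2^{\mathcal H}$, define $\sigma(c)\in\mathbb F_2^{\mathcal P}$ by $\sigma(c)_P=\sum_{F\in P}c_F$. Let $W=\ker\sigma$. For $z\in\mathbb F_2^{W\times\mathcal H}$, define $\rho(z)_P=\sum_{w\in W}\sum_{F\in P}z_{w,F}$. Put

$$
\Omega_0=\{(c,z):\sigma(c)=\rho(z)=0\},\qquad
\Omega_P=\{(c,z):\sigma(c)=\rho(z)=e_P\}\quad(P\in\mathcal P).
$$

The members of these sets are called *states*.

In a state $(c,z)$, say that a pair $(w,F)$ is *hidden from* the variable $v$ if $v\in F$ and $w_G=c_G$ for every generator $G$ with $v\notin G$. The level $x_v(c,z)$ is the record of

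- the bits $c_G$ with $v\notin G$, and
- the bits $z_{w,F}$ for which $(w,F)$ is not hidden from $v$.

The first part of the record determines which pairs are hidden. Let $I_v$ be the set of records that occur. Each state now gives a cell $x(c,z)$.

**Step 2: the tables.** Let $p^0$ and $q^P$ be the distributions of $x(c,z)$ when the state is uniform on $\Omega_0$ and on $\Omega_P$, respectively. For $A\in P$, the map

$$
(c,z)\longmapsto(c+e_A,\ z+e_{c,A})
$$

is a bijection from $\Omega_0$ to $\Omega_P$. It leaves $x_v$ unchanged for every $v\in A$, since $v$ does not record $c_A$ and the pair $(c,A)$ is hidden from $v$. Thus $q^P_A=p^0_A$ whenever $A\in P$.

Put $q=N^{-1}\sum_Pq^P$ and $p=p^0/N$. Then $|p|=1/N$ and

$$
q_A-p_A=\frac1N\sum_{P:\,A\notin P}q^P_A\ge0. \tag{A.1}
$$

If all classes are singletons, then $W=\{0\}$ and there are $k+1$ states. For each variable, at least two of them give the same record, so $|I_v|\le k$.

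**Step 3: there is no pivotal cell.** Suppose that $y$ is pivotal. By (A.1), each generator $A$ has a class $\tau(A)$ with $A\notin\tau(A)$ and a state $(c^A,z^A)\in\Omega_{\tau(A)}$ such that

$$
x_v(c^A,z^A)=y_v\quad\text{for all }v\in A .
$$

Call a face $S$ *anchored* if, for every generator $A\supseteq S$, the class $\tau(A)$ contains a superset of $S$. The empty face is anchored. Choose a maximal anchored face $S$, and let $C$ be the $S$-component supplied by admissibility.

Take $A\in C$ with $A\supseteq S$. Since $S$ is anchored, admissibility gives $B\in\tau(A)\cap C$ with $B\supseteq S$. As $B\notin\tau(B)$, we have $\tau(B)\ne\tau(A)$. Hence $\rho(z^A)\ne\rho(z^B)$, and so $z^A_{w,F}\ne z^B_{w,F}$ for some pair $(w,F)$.

Color each generator $G$ by the bit $z^G_{w,F}$. Let $S'$ be the set of variables that lie in generators of both colors. Then $S\subseteq A\cap B\subseteq S'$. Since $A$ and $B$ are $S$-connected and have different colors, $S'\ne S$.

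Let $v\in S'$. Two states with the same record $y_v$ differ in the bit $z_{w,F}$, so $(w,F)$ is hidden in that record. In particular $v\in F$. Thus $S'\subseteq F$, and $S'$ is a face.

Now let $K\supseteq S'$ be a generator. For any generator $G\not\supseteq S'$, choose $v\in S'\setminus G$. The state $(c^K,z^K)$ has the record $y_v$, in which $(w,F)$ is hidden, so $c^K_G=w_G$. Therefore $c^K$ and $w$ differ only at supersets of $S'$. But $\sigma(w)=0$ and $\sigma(c^K)=e_{\tau(K)}$, so they differ at some member of $\tau(K)$.

It follows that $S'$ is anchored, contrary to the maximality of $S$. □

## Appendix B: Proof of the first inequality in (2.2)

A *$U$-event* is a set of cells defined by a condition on $x_U$. We identify it with the corresponding set of cells in any marginal table whose variables include $U$. For the induction, we allow pivotal cells provided that they lie in specified events.

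**Proposition B.** *Let $p,q$ be tables with $|p|=1$, and suppose that $r=q-p$ satisfies $r_A\ge0$ for all $A\in\mathcal H$. Let $(U_l,E_l)$ be a finite family in which $U_l$ is a face and $E_l$ is a $U_l$-event, and put*

$$
D(U)=\bigcup_{l:\,U_l\subseteq U}E_l .
$$

*Suppose that every cell at which no generator is tight lies in some $E_l$. Let $\delta$ be a profile with $\delta(U)\le p(D(U))$ for every face $U$. Then, for every face $R$,*

$$
|q|-1\le r(D(R))+\sum_{l:\,U_l\not\subseteq R}r(E_l)+\Phi(\mathcal H,\delta). \tag{B.1}
$$

A stalled table has positive mass by (2.1). To obtain the first inequality in (2.2), divide both tables by that mass and apply (B.1) with no events and $\delta=0$.

*Proof.* For each face $U$, the function $r$ is a nonnegative measure on the $U$-events. We use induction on the number of generators.

**Case 1: there is no cut pair.** Let $T$ attain (3.2). Root it at a generator $A_1\supseteq R$, and number the generators so that each $A_j$ with $j\ge2$ has a parent $A_{\pi(j)}$ with $\pi(j)<j$. Recall that $Y_A$ is the set of cells at which $A$ is tight, and define the $A_j$-event

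$$
Z_j=\bigl(Y_{A_j}\cup D(A_j)\bigr)\setminus\bigcup_{i<j}D(A_i\cap A_j).
$$

Every cell lies in some $Y_{A_j}\cup D(A_j)$, and it lies in $Z_j$ for the least such $j$. Since $q\ge0$,

$$
|q|\le\sum_jq(Z_j)=\sum_jp(Z_j)+\sum_jr(Z_j).
$$

We have $p(Z_1)\le1$, and $p(Z_j)\le1-\delta(A_j\cap A_{\pi(j)})$ for $j\ge2$. So $\sum_jp(Z_j)\le1+\Phi(\mathcal H,\delta)$.

Also $r(Y_{A_j})=0$. Hence

$$
r(Z_1)\le r(D(R))+\sum_{l:\,U_l\subseteq A_1,\ U_l\not\subseteq R}r(E_l).
$$

For $j\ge2$, $r(Z_j)$ is at most the sum of $r(E_l)$ over those $l$ for which $A_j$ is the first generator containing $U_l$. Adding these bounds gives (B.1).

**Case 2: there is a cut pair.** Use the split of Section 3. The argument is symmetric in the two sides, so assume that $R\subseteq V'$. Each $U_l$ lies in $V'$ or in $V''$, and it is a face of each side whose variables include it.

Put $M=D(S)$. Call a cell of the $V'$-marginal table *free* if no generator of $\mathcal H'$ is tight at it and it lies in no $E_l$ with $U_l\subseteq V'$. Let $L'$ be the $S$-event that $x_S$ extends to a free cell. Then $L'\cap M=\emptyset$. Let $L''$ be the complement of $M\cup L'$.

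Give $\mathcal H'$ the $V'$-marginals of $p$ and $q$, the events with $U_l\subseteq V'$, and the additional event $(S,L')$. The covering hypothesis holds by the definition of $L'$.

Give $\mathcal H''$ the $V''$-marginals, the events with $U_l\subseteq V''$, and the additional event $(S,L'')$. Suppose that a cell of the $V''$-marginal table had no tight generator and avoided all these events. Its $S$-part would lie in $L'$, so it could be joined to a free cell. The resulting cell of $I$ would have no tight generator and would lie in no $E_l$, which is impossible. So the covering hypothesis holds here too.

Put $t'=p(M\cup L')$ and $t''=p(M\cup L'')$. Then

$$
t'+t''=1+p(M)\ge1+\delta(S),
$$

and $\delta^{S,t'}$ and $\delta^{S,t''}$ satisfy the profile hypothesis on their respective sides.

Apply the induction hypothesis to $\mathcal H'$ with the face $R$, using $r(D(R)\cup L')\le r(D(R))+r(L')$ if $S\subseteq R$. Apply it to $\mathcal H''$ with the face $S$. This gives

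$$
|q|-1\le r(D(R))+r(L')+\sum_{l:\,U_l\subseteq V',\ U_l\not\subseteq R}r(E_l)+\Phi(\mathcal H',\delta^{S,t'}),
$$

$$
|q|-1\le r(M\cup L'')+\sum_{l:\,U_l\not\subseteq V'}r(E_l)+\Phi(\mathcal H'',\delta^{S,t''}).
$$

Now $r(L')+r(M\cup L'')=|q|-1$. Adding the two inequalities and using (3.3) proves (B.1). □

## Appendix C: Proof of the second inequality in (2.2)

**Proposition C.** *For every scheme $\mathcal H$ and profile $\delta$, there are a random admissible partition $\mathcal P$ and random variables $\theta_A$, $A\in\mathcal H$, each uniform on $[0,1]$, with the following properties.*

(a) *The expected number of classes is $1+\Phi(\mathcal H,\delta)$.*

(b) *Almost surely, for all generators $A,B$: if $\theta_A<\delta(A\cap B)$, then $\theta_B=\theta_A$ and $A,B$ lie in the same class.*

An admissible partition has at most $\kappa$ classes, so (a) with $\delta=0$ gives the required inequality.

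*Proof.* We again use induction on the number of generators.

**Case 1: there is no cut pair.** Let all $\theta_A$ equal one uniform variable $\theta$. Join $A$ and $B$ when $\delta(A\cap B)>\theta$, and let $\mathcal P$ consist of the connected components. It is admissible by (3.1), and (b) holds.

Build a spanning tree $T$ greedily, in decreasing order of $\delta(A\cap B)$. This tree attains (3.2), and for each $\theta$ its edges of weight greater than $\theta$ span the classes of $\mathcal P$. The number of classes is therefore

$$
1+\#\{AB\in T:\delta(A\cap B)\le\theta\}.
$$

Taking expectations gives (a).

**Case 2: there is a cut pair.** Let $t',t''$ attain (3.3), and put $d=\delta(S)$. Note that $t',t''\ge d$. By induction, there are random partitions $\mathcal P'$ and $\mathcal P''$, with their uniform variables, for $(\mathcal H',\delta^{S,t'})$ and $(\mathcal H'',\delta^{S,t''})$. Define

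$$
g(\theta)=\begin{cases}\theta&\text{if }\theta<d,\\ 1+d-\theta&\text{if }\theta\ge d.\end{cases}
$$

This is an involution of $[0,1]$ that preserves the uniform distribution. Draw $\theta_{A'}$ uniformly and set $\theta_{A''}=g(\theta_{A'})$. Draw the remaining objects on each side from their conditional distribution given that side's value.

If $\theta_{A'}<t'$, property (b) for $\mathcal H'$ puts all its generators containing $S$ in the class of $A'$. If $\theta_{A'}>t'$, then

$$
\theta_{A''}=1+d-\theta_{A'}<1+d-t'\le t'',
$$

so all generators of $\mathcal H''$ containing $S$ lie in the class of $A''$. Lemma 2 thus applies almost surely. It gives an admissible partition with $|\mathcal P'|+|\mathcal P''|-1$ classes, which proves (a).

Property (b) is inherited by two generators on the same side, because both new profiles are at least $\delta$. Now let $A\in\mathcal H'$ and $B\in\mathcal H''$, so that $U=A\cap B\subseteq S$, and suppose that $\theta_A<\delta(U)$.

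Since $U\subseteq A\cap A'$, we have $\theta_{A'}=\theta_A$, and $A$ lies in the class of $A'$. Since $\theta_A<\delta(U)\le d$, we also have $\theta_{A''}=\theta_A$. Finally, $U\subseteq A''\cap B$, so $\theta_B=\theta_A$ and $B$ lies in the class of $A''$. These two classes have been united, which proves (b) for $A,B$. The same argument applies with the sides exchanged, because $g$ is an involution. □
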